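\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\E{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\mS{{\mathbb S}}
\def\mT{{\mathbb T}}
\def\mZ{{\mathbb Z}}
\def\mM{{\mathbb M}}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\DeclareMathOperator\Id{Id}
\DeclareMathOperator\diver{div}
\DeclareMathOperator\Leb{Leb}
\DeclareMathOperator\SDiff{SDiff}
\DeclareMathOperator\Exc{Exc}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\diam{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Minimal geodesics along volume preserving maps:\\
generic determinism below Lipschitz regularity,\\
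and stable splitting above it on the two-torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Brenier's relaxation of the shortest path problem for incompressible fluids, a particle may split among several trajectories. We ask whether a small perturbation of the final map can prevent this. On a flat torus or a bounded piecewise smooth Lipschitz domain of dimension $d\geq 2$, and for every $\alpha<1$, a Baire generic element of the $C^\alpha$ closure of the volume preserving diffeomorphisms is joined to the identity by a unique minimizing generalized flow, which is a path of (possibly non-injective) maps. The same holds for every modulus of continuity weaker than Lipschitz. On the two-dimensional torus the exponent is sharp: for every $\alpha>1$ there is a non-empty $C^\alpha$-open set of area preserving diffeomorphisms for which every minimizer splits. The case $\alpha=1$ is left open.
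\end{abstract}

\section{Introduction}

Arnold \cite{Arnold} identified the solutions of Euler's equations
\begin{align}
\label{eq:Euler}
\partial_t v+(v\cdot\nabla)v&=-\nabla p, & \diver v&=0,
\end{align}
in a compact domain $X$ with the $L^2$ geodesics of the group $\SDiff$ of smooth volume preserving diffeomorphisms of $X$. Let $\Leb$ be the normalized Lebesgue measure on $X$, and let $\mS$ be the set of all measurable maps of $X$ which preserve it. The shortest path problem with final configuration $s^*\in\mS$ reads
\begin{equation}
\label{eq:Classical}
\text{minimize }\int_0^1\|\dot s(t)\|_{L^2}^2\,dt,\qquad\text{subject to } s(0)=\Id,\quad s(1)=s^*,\quad s(t)\in\mS \text{ for all } t.
\end{equation}
It is well behaved near the identity, in a strong enough Sobolev norm \cite{EM}. In the large, minimizers may fail to exist, both in $\SDiff$ \cite{Sh87,Sh94} and in $\mS$ \cite{Br89}. We refer to \cite{KMS,SZ,DHM} for open questions and recent work on the problem posed in $\SDiff$.

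Brenier \cite{Br89} restored existence by making the trajectories random. Let $\Omega:=C^0([0,1],X)$ and $\cA(\omega):=\int_0^1|\dot\omega|^2dt$. A \emph{generalized flow}, or just a \emph{flow}, is a random path $\omega\in\Omega$ with $\E\cA(\omega)<\infty$, such that $\omega(t)$ has law $\Leb$ for each $t$. The relaxed problem is
\begin{equation}
\label{eq:Relaxed}
\text{minimize }\E\cA(\omega),\qquad\text{among flows such that }\omega(1)=s^*(\omega(0))\text{ almost surely}.
\end{equation}
Uniqueness is understood in law. A flow is \emph{deterministic} if $\omega$ is a function of $\omega(0)$, and is said to \emph{split} otherwise. The deterministic competitors in \eqref{eq:Relaxed} are exactly the competitors in \eqref{eq:Classical}.

The pressure gradient attached to \eqref{eq:Relaxed} is unique and has some regularity \cite{Br93,Br99,AF08,AF09}. Less is known about the minimizers. A smooth solution of \eqref{eq:Euler} in a convex domain is the only minimizer if $\nabla^2p\prec\pi^2\Id$ \cite{Br89}, and uniqueness holds in dimension one when the pressure is smooth \cite{BFS}. The map $-\Id$ of the disk, on the other hand, admits many minimizers \cite{Br89,BFS,Gw}. M\'erigot and Mirebeau \cite{MM} observed that \eqref{eq:Classical} and \eqref{eq:Relaxed} share a natural discretization. With it they computed, for smooth two-dimensional data, flows which split and whose estimated dimension exceeds that of the domain. They regard such solutions as an unavoidable feature of the model.

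We examine here in what sense they are unavoidable. In a complete Riemannian Hilbert manifold minimal geodesics may also fail to exist, yet a generic point is joined to a given one by exactly one of them, by a theorem of Ekeland \cite{Ek}. That theorem does not apply to $\mS$, which is not a smooth manifold; see \cite{Br14} for the parallel between the two problems. We find that its conclusion may hold or fail, depending on the norm in which $s^*$ is perturbed.

\subsection{Regularity classes and main results}

Throughout, $d\geq2$ and $X$ is one of the following: the torus $\mT^d=\mR^d/\mZ^d$, or the closure of a bounded connected Lipschitz open subset of $\mR^d$ which is \emph{piecewise smooth}. By this we mean that $\partial X$ is a $C^\infty$ hypersurface outside a compact set $\Sigma$, whose $r$-neighborhood has volume $O(r^2)$. Balls and cubes qualify. Elements of $\SDiff$ and their inverses are smooth up to the boundary, hence Lipschitz. On the torus $|x-y|$ denotes the geodesic distance.

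Let $\vt:(0,\infty)\to(0,\infty)$ be non-decreasing and such that
\begin{equation}
\label{eq:Modulus}
\vt(r)/r\to\infty\quad\text{as } r\to0.
\end{equation}
Examples are $r^\alpha$ with $0\leq\alpha<1$, and the log-Lipschitz modulus. We denote by $\mS_\vt$ the closure of $\SDiff$ for the distance
\[
\|s-s'\|_\vt+\|s^{-1}-s'^{-1}\|_\vt,\qquad\text{where }\|u\|_\vt:=\sup_x|u(x)|+\sup_{x\neq y}\frac{|u(x)-u(y)|}{\vt(|x-y|)}.
\]
It is a complete metric space of volume preserving homeomorphisms.

\begin{theorem}
\label{th:Main}
\leavevmode
\begin{itemize}
\item (Generic determinism) Let $X$ be as above, and let $\vt$ obey \eqref{eq:Modulus}. For all $s^*$ in a dense $G_\delta$ subset of $\mS_\vt$, the relaxed problem \eqref{eq:Relaxed} has a unique minimizer, and it is deterministic. In particular \eqref{eq:Classical} has a unique minimizer, and the two minimal values agree.
\item (Stable splitting) Let $X=\mT^2$ and $\alpha>1$. There exists $s\in\SDiff$, isotopic to the identity, such that for every area preserving $C^\alpha$ diffeomorphism $s^*$ close enough to $s$ in $C^\alpha$, all minimizers of \eqref{eq:Relaxed} split.
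\end{itemize}
\end{theorem}

On $\mT^2$ the critical H\"older exponent is therefore $1$. The maps involved are explicit. Splitting is reduced by composing the final map with $d$ rapidly oscillating sine shears, and the map $s$ of the second point is made of two sine shears and a translation.

For the data of the first point, the scheme of \cite{MM} converges strongly to a solution of the unrelaxed problem. Let $X\subset\mR^d$ be cut into $N$ cells of equal volume, whose maximal diameter tends to $0$ as $N\to\infty$. Let $\mM_N\subset L^2(X,\mR^d)$ be the space of maps constant on each cell, and $P_N$ the orthogonal projection onto it. With $\|\cdot\|$ the $L^2$ norm, the scheme minimizes over $m\in\mM_N^{T+1}$ the energy
\begin{equation}
\label{eq:Scheme}
T\sum_{0\leq i<T}\|m_{i+1}-m_i\|^2+\lambda\Big(\|m_0-\Id\|^2+\|m_T-s^*\|^2+\sum_{0<i<T}\inf_{s\in\mS}\|m_i-s\|^2\Big).
\end{equation}

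\begin{proposition}
\label{prop:Scheme}
Let $X\subset\mR^d$, let $s^*$ belong to the dense $G_\delta$ set of Theorem \ref{th:Main}, and let $s$ solve \eqref{eq:Classical}. Then $\ve_N:=\max_t\|s(t)-P_Ns(t)\|\to0$. If $T,N,\lambda\to\infty$ and $T\lambda\ve_N^2\to0$, the piecewise linear interpolants of global minimizers of \eqref{eq:Scheme} converge to $s$ strongly in $H^1([0,1],L^2)$.
\end{proposition}

Both parts of Theorem \ref{th:Main} come from one variation. Move the initial position of each particle from $x$ to $x+h$, and its final position from $s^*(x)$ to $s^*(x+h)$. The endpoint constraint is preserved. For smooth $s^*$ the average cost is $O(|h|^2)$, even though the displacement does not vanish at $t=0$ and $t=1$, and this gives control of the trajectories up to these two times. Translations vanishing at the endpoints, combined with convex duality, are the basis of the interior estimates of Brenier \cite{Br99} and Ambrosio and Figalli \cite{AF08}, and we borrow that method. Our scale by scale control of the separation of two paths is in the spirit of Crippa and De Lellis \cite{CDL}. No regularity of the pressure is assumed.

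\paragraph{Outline.} General properties of minimizing flows are established in \S\ref{sec:Relaxed}. Theorem \ref{th:Main} (Generic determinism) and Proposition \ref{prop:Scheme} are proved in \S\ref{sec:Below}, and Theorem \ref{th:Main} (Stable splitting) in \S\ref{sec:Above}.

\begin{remark}[Scope]
The intermediate maps $s(t)$ of a generic geodesic are not shown to be injective. Distinct particles may cross, and we do not claim that the geodesic derives from a velocity field solving \eqref{eq:Euler}. The $C^1$ topology is not settled, and neither is the sharpness of the exponent for domains other than $\mT^2$.
\end{remark}

\section{Relaxed analysis}
\label{sec:Relaxed}

We introduce a measure of splitting in \S\ref{subsec:Length}, estimate the relative motion of two particles in \S\ref{subsec:Pair}, and deduce in \S\ref{subsec:Branching} that minimizing flows do not branch. On the torus, paths are lifted to $\mR^d$ whenever increments are taken.

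\subsection{Length of a plan}
\label{subsec:Length}

A \emph{plan} is a probability measure on $X^2$ with both marginals equal to $\Leb$. The plan of a flow $\omega$ is the law of $(\omega(0),\omega(1))$, and its length is $L(\omega):=(\E\cA(\omega))^{1/2}$. Let $D(\gamma)$ be the infimum of the lengths of flows with plan $\gamma$. We write $D(x,y)$ when $\gamma$ is the law of a random pair $(x,y)$, and $D(s)$ when $\gamma=(\Id,s)\#\Leb$. The \emph{excess} of a flow is
\[
\Exc(\omega):=\E\cA(\omega)-D(\omega(0),\omega(1))^2,
\]
and $\omega$ is \emph{minimizing} if its excess vanishes.

We recall some standard facts \cite{Br89,AF09}. The laws of flows of length at most $C$ form a weakly compact set, and $D^2$ is convex. A minimizing flow satisfies $\E|\dot\omega(t)|^2=L(\omega)^2$ for a.e.\ $t$. Differentiating $\E\zeta(\omega(t))$ shows that any flow satisfies, for a.e.\ $t$,
\begin{equation}
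\label{eq:DivFree}
\E[\dot\omega(t)\cdot\nabla\zeta(\omega(t))]=0\quad\text{for all }\zeta\in C^1.
\end{equation}
If $(x_\lambda)_{\lambda\in[0,1]}$ and $(y_\lambda)_{\lambda\in[0,1]}$ are flows on a common probability space, then
\begin{equation}
\label{eq:Triangle}
D(x_1,y_1)\leq D(x_0,y_0)+L(x)+L(y),
\end{equation}
and likewise with $0$ and $1$ exchanged. Indeed one can follow $x$ backwards, then a flow sampled conditionally on its endpoints $(x_0,y_0)$, then $y$, spending on each piece a time proportional to its length.

We also use the superposition principle \cite[Theorem 8.2.1]{AGS}, with a label as in \cite[\S4]{AF09}. Let $a$ be a random variable in a Polish space. Let $(c^a_t,v^a_t)$ be a measurable family of weakly continuous solutions of $\partial_tc+\diver(cv)=0$, where the $c^a_t$ are probability measures supported in $X$ and $\E c_t^a=\Leb$. If $\E\int_0^1\int|v^a_t|^2dc^a_t\,dt$ is finite, then it bounds the mean action of a flow whose position at time $t$ has conditional law $c^a_t$ given $a$. In particular, for any flow $\omega$ and any label $a$ there is a flow $\tilde\omega$ such that
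\begin{equation}
\label{eq:Averaging}
(a,\tilde\omega(t))\text{ has the law of }(a,\omega(t))\text{ for all }t,\qquad
L(\tilde\omega)^2\leq\int_0^1\E\big|\E[\dot\omega(t)\,|\,a,\omega(t)]\big|^2dt.
\end{equation}

For the torus, a quantitative form of the next lemma appears in \cite{Ba}. The heat flow was used to regularize generalized flows in \cite{BM}.

\begin{lemma}
\label{lem:Continuity}
The function $D$ is bounded, and continuous for the weak convergence of plans.
\end{lemma}

\begin{proof}
Let $k_u(x,y)$ be the Neumann heat kernel of $(X,\Leb)$. It is symmetric, continuous and positive on $X^2$, with $k_u\leq Cu^{-d/2}$ for $u\leq1$ \cite{GS}. By the spectral gap, $|k_u-1|\leq Ce^{-cu}$ for $u\geq1$. The curve $u\mapsto k_u(x,\cdot)$ solves the continuity equation with velocity $-\nabla\ln k_u$. Its action over $[u,2u]$ is the decrease of its entropy, hence is at most $\ln\|k_u\|_\infty$. Reparametrize these dyadic pieces, independently of $x$, and apply the superposition principle with label $x$. For $J\in\mZ\cup\{\infty\}$ and $u=2^J$ we get a flow whose plan has density $k_u$ (with $k_\infty=1$), of length at most
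\[
L_J:=\sum_{j<J}\big(2^j\ln\|k_{2^j}\|_\infty\big)^{1/2}.
\]
Note that $L_\infty<\infty$, and that $L_J\to0$ as $J\to-\infty$.

Let $\gamma^u$ be the plan of density $\int k_u(x,\cdot)\otimes k_u(y,\cdot)\,d\gamma(x,y)$. By \eqref{eq:Triangle} one has $D(\gamma)\leq D(\gamma^\infty)+2L_\infty\leq3L_\infty$, and $|D(\gamma)-D(\gamma^u)|\leq2L_J$. If $\gamma_n\to\gamma$, the densities of $\gamma_n^u$ converge uniformly to that of $\gamma^u$, which is positive. Each of these two plans is then a convex combination of the other one, with weight $1-o(1)$, and of a third plan. Since $D^2$ is convex and bounded, $D(\gamma_n^u)\to D(\gamma^u)$. We conclude by letting $u\to0$.
\end{proof}

As a consequence, weak limits of minimizing flows are minimizing.

\begin{definition}
A \emph{minimizing pair} for a plan $\gamma$ consists of two minimizing flows $\omega,\omega'$ with plan $\gamma$, defined on one probability space and having the same endpoints almost surely. We denote by $V(\gamma)$ the supremum of $\E\max_t|\omega(t)-\omega'(t)|$ over such pairs, and set $V(s):=V((\Id,s)\#\Leb)$.
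\end{definition}

\begin{lemma}
\label{lem:V}
The supremum is attained, and $V$ is weakly upper semi-continuous. If $V(s^*)=0$, then \eqref{eq:Relaxed} has a unique minimizer, which is deterministic.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:Continuity} the laws of minimizing pairs, for all plans together, form a weakly compact set. The maximized quantity is continuous on it, which gives the first two claims. Any two minimizers of \eqref{eq:Relaxed} can be coupled so as to start from the same point and be conditionally independent given that point. If $V(s^*)=0$ they then coincide, so their conditional laws are one and the same Dirac mass.
\end{proof}

\subsection{Relative motion of two particles}
\label{subsec:Pair}

We begin with Brenier's duality \cite{Br99}, stated for a general plan.

\begin{lemma}
\label{lem:Duality}
Let $\omega$ be a flow with $\Exc(\omega)<\cE$, and let $0<T\leq1$. There exist a continuous function $p(t,x)$ and a smooth function $\phi_a(t,x)$ of $(t,x,a)\in Q:=[0,T]\times X\times X$, such that
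\[
R_a:=-\partial_t\phi_a-\tfrac12|\nabla\phi_a|^2-p\geq0,\qquad
\E\int_0^T\big(|\dot\omega-\nabla\phi_{\omega(T)}|^2+2R_{\omega(T)}\big)(t,\omega(t))\,dt\leq\cE.
\]
\end{lemma}

\begin{proof}
On $C^0(Q)\times C^0(Q)^d$ consider the linear form
\[
\Lambda(A,B):=\E\int_0^T(A+B\cdot\dot\omega)(t,\omega(t),\omega(T))\,dt,
\]
and the subspace $\mathcal L$ of pairs $(\partial_t\phi+p,\nabla\phi)$. The convex set $\{A+\frac12|B|^2\leq0\}$ contains $(-1,0)\in\mathcal L$ in its interior. By the Fenchel--Rockafellar theorem,
\[
\sup\big\{\Lambda(A,B);\ (A,B)\in\mathcal L,\ A+\tfrac12|B|^2\leq0\big\}=\min\frac12\int_Q|v|^2dc,
\]
where the minimum is over measures $c\geq0$ and fields $v\in L^2(c)$ such that $(c,vc)$ agrees with $\Lambda$ on $\mathcal L$.

Such a pair disintegrates into solutions $c_t^a$ of the continuity equation, which join the conditional law of $\omega(0)$ given $\omega(T)=a$ to $\delta_a$, and which average to $\Leb$. Superposition gives a flow on $[0,T]$, with action at most $\int|v|^2dc$, whose endpoints have the law of $(\omega(0),\omega(T))$. Substituting it for the restriction of $\omega$ to $[0,T]$, conditionally on these endpoints, does not change the plan of $\omega$. Hence the minimum exceeds $\frac12(\E\int_0^T|\dot\omega|^2-\cE)$, and so does $\Lambda(A,B)$ for some admissible pair. It remains to note that $|\dot\omega|^2-2(A+B\cdot\dot\omega)=|\dot\omega-\nabla\phi|^2+2R$.
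\end{proof}

A \emph{variation} is a family $\Psi_h(t,\cdot)\in\SDiff$, smooth in $(h,t,x)\in\mR^d\times[0,1]\times X$, with $\Psi_0=\Id$. We write $w^h(t):=\Psi_h(t,w(t))$ for $w\in\Omega$. In \S\ref{sec:Relaxed} and \S\ref{sec:Below}, given a small scale $r$, the vector $h$ is uniform in the ball $B(0,2r)$ and independent of all other variables. If $\omega$ is a minimizing flow, then $\omega^h$ is a flow and
\begin{equation}
\label{eq:Cost}
\E\cA(\omega^h)\leq\E\cA(\omega)+C_\Psi r^2,
\end{equation}
because the term linear in $h$ in the Taylor expansion has zero mean.

\begin{proposition}
\label{prop:Pair}
Let $0<T\leq 1$, let $J\subset[0,T]$ be an interval and $U\subset X$ an open set. Let $\Psi$ be a variation such that $\Psi_h(T,\cdot)=\Id$, and $\Psi_h(t,x)=x+h$ on $J\times U$, for $|h|\leq2r$. Let $\omega$ be a flow with $\Exc(\omega^h)<\cE$. Then there is a Borel function $G:\Omega\to[0,\infty]$, with $\E G(\omega)\leq C_d\,\cE$, which has the following property.

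Let $w,w'$ be paths of finite action and $\xi:=w-w'$. Let $I\subset J$ be a compact interval on which $w,w'\in U$ and $|\xi|\leq r$. Then
\begin{enumerate}
\item[(a)] $\max_I|\xi-\xi_I|^2\leq|I|\,(G(w)+G(w'))$, where $\xi_I$ is the affine function equal to $\xi$ on $\partial I$;
\item[(b)] if $w(T)=w'(T)$, then $|\xi(t)-\xi(t')|^2\leq|I|\,(G(w)+G(w'))$ for all $t,t'\in I$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:Duality} to $\omega^h$. For a path $w$ of finite action, with $a:=w(T)=w^h(T)$, let $H(t,w)$ be the average over $h$ of $(|\dot w^h-\nabla\phi_a|^2+2R_a)(t,w^h(t))$. We take $G(w):=C_d\int_0^TH(t,w)\,dt$, with $C_d$ large.

Let $a':=w'(T)$, $\psi:=\phi_a-\phi_{a'}$ and $\bar H(t):=H(t,w)+H(t,w')$. Define $e:=\nabla\phi_a-\dot w$ and $e':=\nabla\phi_{a'}-\dot w'$. For $t\in I$ the ball $B(w(t),r)$ lies in $B(w'(t),2r)$. Hence the mean of $|e|^2+|e'|^2+R_a+R_{a'}$ on this ball is at most $C\bar H(t)$. The pressure cancels in the equation for $\psi$:
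\begin{align*}
\nabla\psi&=\dot\xi+e-e',&
\partial_t\psi+\dot w\cdot\nabla\psi&=R_{a'}-R_a+\tfrac12|e'|^2-\tfrac12|e|^2-e'\cdot\dot\xi+\tfrac12|\dot\xi|^2.
\end{align*}
Let $\rho_r$ be a standard mollifier supported in $B(0,r)$, and set
\[
\eta(t):=\int\nabla\psi(t,w(t)+y)\rho_r(y)\,dy=-\int\psi(t,w(t)+y)\nabla\rho_r(y)\,dy.
\]
Differentiate the second expression. The term $\frac12|\dot\xi|^2$ does not depend on $y$, and drops out. Thus, a.e.\ on $I$,
\begin{equation}
\label{eq:System}
|\dot\xi-\eta|\leq C\bar H^{1/2},\qquad|\dot\eta|\leq Cr^{-1}\big(\bar H+\bar H^{1/2}|\dot\xi|\big).
\end{equation}
If $a=a'$ then $\eta=0$, and (b) follows from the Cauchy--Schwarz inequality.

For (a), put $b^2:=|I|\int_I\bar H$ and $S^2:=|I|\int_I|\dot\xi-\dot\xi_I|^2$. The constant $\dot\xi_I$ is the mean of $\dot\xi$, hence its best constant approximation in $L^2(I)$, and $|I|\,|\dot\xi_I|\leq2r$. Therefore \eqref{eq:System} gives
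\[
S\leq Cb+|I|\int_I|\dot\eta|\leq Cb+Cr^{-1}\big(b^2+b(S+2r)\big).
\]
If $b\leq cr$, with $c$ a small dimensional constant, we obtain $\max_I|\xi-\xi_I|\leq S\leq Cb$. Otherwise $\max_I|\xi-\xi_I|\leq2r\leq2b/c$.
\end{proof}

When $(\omega,\omega')$ is a minimizing pair, we apply Proposition \ref{prop:Pair} to the equal mixture of their laws, which is a minimizing flow with the same plan. We then write $\bar G:=G(\omega)+G(\omega')$, so that $\E\bar G\leq2C_d\,\cE$.

Our variations are built from \emph{local translations}. Given an open set $U$ compactly contained in the interior of $X$, choose a cutoff $\theta$ supported in that interior and equal to $1$ near $\overline U$. The field $W_h$ with components $\frac1{d-1}\sum_j\partial_j(\theta\,(h_ix_j-h_jx_i))$ is divergence free, linear in $h$, and equal to $h$ near $\overline U$. Its time one flow $\tau_h$ is called a local translation adapted to $U$. For small $h$ one has $\tau_h(x)=x+h$ on a fixed neighborhood of $\overline U$. On the torus we simply take $U=X$, $\theta=1$ and $W_h=h$.

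\subsection{Absence of branching}
\label{subsec:Branching}

\begin{lemma}
\label{lem:Boundary}
Almost surely, a minimizing flow does not touch $\partial X$ at any time $t\in(0,1)$.
\end{lemma}

\begin{proof}
Near a point of $\partial X\setminus\Sigma$ take normal coordinates, and reparametrize each normal so that, in the resulting coordinates $(y,z)$, $z\geq0$, the volume element is $dy\,dz$. The Euclidean metric has no $dy\,dz$ term at $z=0$. Its pull-back by the folding map $F(y,z):=(y,|z|)$ is thus Lipschitz, and smooth for $z\neq0$.

Let $\theta(t,y,z)$ be even in $z$, compactly supported in $0<t<1$ and in the doubled chart, and equal to $1$ near the closure of a neighborhood $O$ of a given point $(t_0,y_0,0)$. For small $u\in\mR$, let $T_u(t,\cdot)$ be the inverse of $(y,z)\mapsto(y,z-u\theta(t,y,z))$. Set $\omega_u(t):=F(T_u(t,\omega(t)))$ in the chart, and $\omega_u(t):=\omega(t)$ elsewhere. For any test function $\zeta$ even in $z$,
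\[
\int_{z>0}(\zeta\circ T_u+\zeta\circ T_{-u})=\int\zeta\circ T_u=\int\zeta\,(1-u\partial_z\theta)=2\int_{z>0}\zeta.
\]
Hence $\omega_u$ is a flow if $u$ is independent of $\omega$ and uniform in $[-2r,2r]$. It has the same endpoints as $\omega$. For deterministic $u$, the map $u\mapsto\E\cA(\omega_u)$ is differentiable at $0$ by dominated convergence, since $\omega$ spends no time on $\partial X$. For random $u$ we thus have $\Exc(\omega_u)=o(r)$, and \eqref{eq:Averaging} with label $a=\omega$ gives
\[
\int_0^1\E\Var\big(\dot\omega_u(t)\,|\,\omega,\omega_u(t)\big)\,dt=o(r).
\]
Let $I_r$ be the set of times such that $(t,\omega(t))\in O$ and the coordinate $z$ of $\omega(t)$ is less than $r$. At such a time $|z+u|<r$ with probability $1/2$. On that event the sign of $z+u$ is a fair coin given $|z+u|$, and the $z$-velocity of $\omega_u$ is $\pm\dot z$ accordingly. So $\E\int_{I_r}\dot z^2=o(r)$. Since $\E|I_r|\leq Cr$, the Cauchy--Schwarz inequality yields
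\begin{equation}
\label{eq:NoTouch}
\E\,\frac1r\int_{I_r}|\dot z|\,dt\to0\quad\text{as }r\to0.
\end{equation}
A path which touches $\partial X$ within $O$, and spends no time there, has $\frac1r\int_{I_r}|\dot z|\geq1$ for all small $r$. By Fatou's lemma such paths are negligible, and countably many sets $O$ cover $(0,1)\times(\partial X\setminus\Sigma)$.

For $\Sigma$, let $z$ be the distance from $\omega(t)$ to $\Sigma$, and $I_r:=\{z<r\}$. Then $\E|I_r|\leq Cr^2$ and $\E\int_{I_r}\dot z^2\to0$, so \eqref{eq:NoTouch} holds again.
\end{proof}

\begin{proposition}
\label{prop:NoBranching}
Let $(\omega,\omega')$ be a minimizing pair. Almost surely, if $\omega(t)=\omega'(t)$ for some $t\in(0,1)$, then $\omega=\omega'$.
\end{proposition}

\begin{proof}
Fix a compact interval $J\subset(0,1)$, an open set $U$ with an adapted local translation $\tau_h$, and $\chi\in C_c^\infty(0,1)$ equal to $1$ on $J$. The variation $\tau_{\chi(t)h}$ fixes the endpoints, so it creates an excess $O(r^2)$ by \eqref{eq:Cost}. Apply Proposition \ref{prop:Pair} with $T=1$ and $r=2^{-k}$. The resulting variables satisfy $\E[4^k\bar G_k]\leq C$, hence $\liminf4^k\bar G_k<\infty$ almost surely.

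Suppose that $\xi:=\omega-\omega'$ vanishes at a time $t_*$ interior to $J$, with $\omega(t_*)\in U$, but not identically near $t_*$. Let $t_k$ be a time closest to $t_*$ at which $|\xi|=2^{-k}$. Then $t_k\to t_*$, and (b) gives $1\leq|t_k-t_*|\,4^k\bar G_k$ for large $k$. Thus $4^k\bar G_k\to\infty$, an event of probability zero. Exhaust $(0,1)$ and the interior of $X$ by countably many $J$ and $U$, and use Lemma \ref{lem:Boundary}. We find that $\{\xi=0\}$ is almost surely both open and closed in $(0,1)$.
\end{proof}

\section{Analysis below Lipschitz regularity}
\label{sec:Below}

We prove Theorem \ref{th:Main} (Generic determinism) by perturbing a given $s\in\SDiff$ into a map for which $V$ is small. Fix an open set $U_0$ with an adapted local translation $\tau_h$, whose fields $W_h$ are supported in a compact set $K$. Fix a second open set $U\supset K$, with an adapted local translation $\tilde\tau_k$ and its cutoff $\theta$. In \S\ref{subsec:Shears} and \S\ref{subsec:Removal}, constants depend only on $X$, $s$ and these choices.

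\subsection{Oscillating shears}
\label{subsec:Shears}

Let $M$ be large, let $\ell\leq M^{-2}$ be the inverse of an integer, and let $\delta:=M\ell$. For $1\leq i\leq d$, with indices modulo $d$, let $g_i$ be the time one flow of the divergence free field
\[
(\partial_{i+1}H_i)\,e_i-(\partial_iH_i)\,e_{i+1},\qquad H_i(x):=-\frac{\delta\ell}{2\pi}\,\theta(x)\cos\frac{2\pi x_{i+1}}\ell.
\]
Near $\overline U$ it is the shear $x\mapsto x+\delta\sin(2\pi x_{i+1}/\ell)e_i$. The map $g:=g_d\circ\dots\circ g_1\in\SDiff$ satisfies
\begin{equation}
\label{eq:LipG}
\sup|g^{\pm1}-\Id|\leq C\delta,\qquad{\rm Lip}(g^{\pm1})\leq e^{CM}.
\end{equation}
The next lemma states that $sg:=s\circ g$ almost retains the symmetry of $s$ described in the introduction. It also gains a second one: at scales $\ell\ll r\ll\delta$, the initial positions alone can be translated at a cost $o(r)$.

\begin{lemma}
\label{lem:Symmetry}
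Let $x$ have law $\Leb$. There is a non-decreasing function $\nu$, independent of $M$ and $\ell$ and with $\nu(0^+)=0$, such that for $r\leq1$
\begin{align}
\label{eq:TwoSided}
D(\tau_hx,\,s\tau_hgx)&\geq D(sg)-C(\ell+r^2),\\
\label{eq:OneSided}
D(\tau_hx,\,sgx)&\geq D(sg)-C(\ell+r\,\nu(r/\delta)).
\end{align}
\end{lemma}

\begin{proof}
Let $k$ be independent and uniform in $[0,\ell]^d$, and let $y:=\tilde\tau_kg\tilde\tau_k^{-1}x$. The path $\lambda\mapsto(\tilde\tau_{\lambda k}x,\tilde\tau_{\lambda k}gx)$ has speed $O(\ell)$, and joins $(x,gx)$ to a pair with the law of $(x,y)$. By \eqref{eq:Triangle}, replacing $gx$ with $y$ changes each of the three distances in the statement by $O(\ell)$.

Given $x\in U$, the vector $u:=(x-k)/\ell$ is uniform modulo $1$. One has $y=x+\delta z$, with $z_i=\sin2\pi u_{i+1}$ for $i<d$ and $z_d=\sin2\pi(u_1+Mz_1)$. Since $(u_1+Mz_1,u_2,\dots,u_d)$ is also uniform modulo $1$, the $z_i$ are independent arcsine variables. Thus $z$ has a density $\rho_*$ which does not depend on $x$, $M$ or $\ell$. If $x\notin U$, then $x,y\notin K$.

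To prove \eqref{eq:TwoSided}, define $y_\lambda:=\tau_{\lambda h}(\tau_{-\lambda h}x+\delta z)$ if $x\in U$, and $y_\lambda:=y$ otherwise. The map $\tau_{\lambda h}$ preserves $U$ and $\Leb$, so $(x,y_\lambda)$ has the law of $(\tau_{\lambda h}x,\tau_{\lambda h}y)$. In particular $sy_\lambda$ is a flow. For $x\in U$, with $x':=\tau_{-\lambda h}x$,
\[
|\partial_\lambda y_\lambda|=\big|\nabla\tau_{\lambda h}(x'+\delta z)\,\big(W_h(x'+\delta z)-W_h(x')\big)\big|\leq C\delta r.
\]
As $\delta r\leq\delta^2+r^2\leq\ell+r^2$, the estimate follows from \eqref{eq:Triangle}.

To prove \eqref{eq:OneSided}, apply \eqref{eq:Averaging} to the flow $x_\lambda:=\tau_{\lambda h}x$ with label $y$. By linearity the averaged velocity is $W_{\bar h}(x_\lambda)$, where $\bar h:=\E[h\,|\,x_\lambda,y]$, and it vanishes unless $x_\lambda\in K$. The vector $h$ is centered and independent of $x_\lambda$. Given $h$ and $x_\lambda\in K$, the variable $(y-x_\lambda)/\delta$ has density $\rho_*(\cdot-b)$, where $b:=(x-x_\lambda)/\delta$ obeys $|b|\leq Cr/\delta$. Therefore, on $\{x_\lambda\in K\}$,
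\[
\E\big[\,|\bar h|\ \big|\ x_\lambda\big]=\int\Big|\E\big[h\,(\rho_*(z-b)-\rho_*(z))\,\big|\,x_\lambda\big]\Big|\,dz\leq2r\,\nu(r/\delta)^2,
\]
where $\nu(t)^2:=\sup_{|b|\leq Ct}\|\rho_*(\cdot-b)-\rho_*\|_{L^1}$. Since $|\bar h|\leq2r$, the averaged flow has length at most $Cr\nu(r/\delta)$. We conclude by \eqref{eq:Triangle}, the second flow being constantly equal to $sy$.
\end{proof}

\subsection{Removal of splitting}
\label{subsec:Removal}

\begin{proposition}
\label{prop:Removal}
Let $g^n$ be built as above from parameters $M_n\to\infty$ and $\ell_n\leq M_n^{-2}$. Then
\[
\limsup_{n\to\infty}V(sg^n)\leq\diam(X)\,\Leb(X\setminus U_0).
\]
\end{proposition}

\begin{proof}
Let $(\omega_n,\omega_n')$ be a minimizing pair attaining $V(sg^n)$. Along a subsequence realizing the upper limit, it converges in law to a minimizing pair $(\omega,\omega')$ for $s$. It suffices to show that $\omega=\omega'$ almost surely on $\{\omega(0)\in U_0\}$. We write $\xi:=\omega_n-\omega_n'$, so that $\xi(0)=0$, and omit the index of $M$ and $\ell$.

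Let $\chi$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,1]$. We use Proposition \ref{prop:Pair} on $[0,1/4]\times U_0$, for two variations. By \eqref{eq:Cost}, Lemma \ref{lem:Symmetry} and the boundedness of $D$, the admissible parameters are
\begin{align}
\label{eq:VarI}
\Psi_h(t)&=\tau_{\chi(t)h},&T&=1,&\cE&=C(r^2+\ell+r\nu(r/\delta)),\\
\label{eq:VarII}
\Psi_h(t)&=s\,\tau_{\chi(1-t)h}\,s^{-1}\tau_{\chi(t)h},&T&=1/2,&\cE&=C(r^2+\ell).
\end{align}
Fix a small time $\sigma>0$ and a small slope $\kappa>0$. Let $O_\sigma\subset\Omega^2$ be the open set of pairs of paths which stay in $U_0$ during $[0,\sigma]$. In the next two steps we work on the event $(\omega_n,\omega_n')\in O_\sigma$. Put $t_j:=2^j\sqrt M\,\ell$ and $r_j:=\kappa t_j$, and let $m$ be such that $\sigma/2<t_m\leq\sigma$. We estimate
\[
q_j:=r_j^{-1}\max_{[0,t_j]}|\xi|,\qquad0\leq j\leq m.
\]

\paragraph{Initial layer.} Use \eqref{eq:VarI} with $r=r_0/4$, so that $r/\delta\leq M^{-1/2}$. The two paths have the same final point. If $q_0>1/4$, then (b), applied up to the first time at which $|\xi|=r$, gives $r^2\leq t_0\bar G$. By Markov's inequality this has probability at most
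\[
C\big(t_0+\kappa^{-2}M^{-1/2}+\kappa^{-1}\nu(M^{-1/2})\big),
\]
which tends to $0$ as $n\to\infty$.

\paragraph{Dyadic propagation.} For $1\leq j\leq m$ use \eqref{eq:VarII} with $r=r_j$. Call $\bar G_j$ the resulting variable, and set $b_j:=(t_j\bar G_j)^{1/2}/r_j$. Then $\E b_j^2\leq C(t_j+\ell\kappa^{-2}t_j^{-1})$, so that
\begin{equation}
\label{eq:SumB}
\E\sum_{1\leq j\leq m}b_j\leq C\big(\sqrt\sigma+\kappa^{-1}M^{-1/4}\big).
\end{equation}
Assume that $q_0\leq1/4$ and $\sum b_j\leq1/12$. We show by induction that $q_j\leq q_{j-1}+3b_j$, which implies $q_j\leq1/2$. Let $t\in[t_{j-1},t_j]$ be maximal such that $|\xi|\leq r_j$ on $I:=[0,t]$. By (a), $|\xi-\xi_I|\leq b_jr_j$ on $I$. The function $\xi_I$ is linear since $\xi(0)=0$, hence
\[
\max_I|\xi|\leq2|\xi_I(t_{j-1})|+b_jr_j\leq2(q_{j-1}r_{j-1}+b_jr_j)+b_jr_j=(q_{j-1}+3b_j)\,r_j<r_j.
\]
This forces $t=t_j$ and proves the claim. In particular $|\xi|\leq\kappa$ on $[0,\sigma/2]$.

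\paragraph{Passage to the limit.} By the two previous steps and \eqref{eq:SumB}, the pair $(\omega_n,\omega_n')$ belongs to the open set
\[
O_\sigma\cap\big\{(w,w');\ \max\nolimits_{[0,\sigma/2]}|w-w'|>\kappa\big\}
\]
with probability at most $C\sqrt\sigma+o(1)$, where $C$ is independent of $\sigma$ and $\kappa$. The limit pair thus belongs to it with probability at most $C\sqrt\sigma$. Letting $\kappa\to0$ and using Proposition \ref{prop:NoBranching},
\[
\mP\big((\omega,\omega')\in O_\sigma,\ \omega\neq\omega'\big)\leq C\sqrt\sigma.
\]
As $\sigma$ decreases to $0$, the events $(\omega,\omega')\in O_\sigma$ increase to $\{\omega(0)\in U_0\}$.
\end{proof}

\subsection{Baire argument and convergence of the scheme}

\begin{proof}[Proof of Theorem \ref{th:Main} (Generic determinism)]
For $\ve>0$ the set $\{V<\ve\}$ is open in $\mS_\vt$, by Lemma \ref{lem:V}. Let $s\in\SDiff$, and choose $U_0$ with $\diam(X)\Leb(X\setminus U_0)<\ve$. For fixed $M$, and as $\ell\to0$, the maps $(sg)^{\pm1}$ converge uniformly to $s^{\pm1}$ with bounded Lipschitz constants, by \eqref{eq:LipG}. In view of \eqref{eq:Modulus}, $sg\to s$ in $\mS_\vt$. We can therefore pick $M_n\to\infty$, and then $\ell_n\leq M_n^{-2}$ so small that $sg^n\to s$ in $\mS_\vt$. By Proposition \ref{prop:Removal}, $V(sg^n)<\ve$ for large $n$. Hence $\{V<\ve\}$ is dense, and $\{V=0\}$ is a dense $G_\delta$ by Baire's theorem. Lemma \ref{lem:V} concludes the proof.
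\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Scheme}]
The set $s([0,1])$ is compact in $L^2$, so $\ve_N\to0$. As in \cite{MM}, the competitor $m_i=P_Ns(i/T)$ has energy at most $D(s^*)^2+\lambda(T+1)\ve_N^2$. The interpolant $m$ of a minimizer thus has action at most $D(s^*)^2+o(1)$. Moreover $m(0)\to\Id$, $m(1)\to s^*$, and $m(t)$ is within $O(\lambda^{-1/2}+T^{-1/2})$ of $\mS$. For $x$ of law $\Leb$, the laws of $(x,m(\cdot,x))$ are therefore tight, and any limit is the law of $(\omega(0),\omega)$ for a minimizer $\omega$ of \eqref{eq:Relaxed}. By uniqueness this is the law of $(x,s(\cdot,x))$. Weak convergence of graphs to a graph implies convergence in measure, so $m\to s$ weakly in $H^1([0,1],L^2)$. The bound on the action makes the convergence strong.
\end{proof}

\section{Analysis above Lipschitz regularity}
\label{sec:Above}

We prove Theorem \ref{th:Main} (Stable splitting). It suffices to treat $\alpha=1+\beta$ with $0<\beta<1$. We show in \S\ref{subsec:Traces} that minimizers with $C^{1,\beta}$ data have stable initial and final velocities. Near a map for which two routes compete, this forces a deterministic minimizer to send nearly all the fluid along one route (\S\ref{subsec:Routes}). In \S\ref{subsec:Sharing} we perturb that map so that both routes must be used.

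\subsection{Initial and final velocities}
\label{subsec:Traces}

In this subsection $X=\mT^d$. The first lemma is a form of Brenier's dual least action principle \cite{Br93}.

\begin{lemma}
\label{lem:Compressible}
Let $\tilde\omega$ be a random path such that $\tilde\omega(t)$ has density $1+\Delta\varphi_t$, where $\varphi\in H^1([0,1],C^3(\mT^d))$ and $\varphi_0=\varphi_1=0$. Let $\gamma$ be the law of its endpoints. Then
\[
\E\cA(\tilde\omega)\geq D(\gamma)^2\Big(1-2\int_0^1\|\nabla^2\varphi_t\|_\infty\,dt\Big).
\]
\end{lemma}

\begin{proof}
Let $\omega$ be minimizing with plan $\gamma$. For small $\kappa>0$ and $1\leq i\leq d$, define a path $\omega^i$ by $\omega^i-\kappa\,\partial_i\varphi_t(\omega^i)e_i=\omega$. The density of $\omega^i(t)$ is exactly $1-\kappa\partial_{ii}\varphi_t$. The mixture of $\tilde\omega,\omega^1,\dots,\omega^d$ with weights proportional to $\kappa,1,\dots,1$ is thus incompressible, with plan $\gamma$. Hence
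\[
\kappa\,\E\cA(\tilde\omega)+\sum_i\E\cA(\omega^i)\geq(\kappa+d)D(\gamma)^2,
\]
with equality at $\kappa=0$. Differentiating at that point gives
\[
\E\cA(\tilde\omega)+2\,\E\int_0^1\big(\dot\omega\cdot\nabla\partial_t\varphi+\dot\omega\cdot\nabla^2\varphi\,\dot\omega\big)(t,\omega(t))\,dt\geq D(\gamma)^2.
\]
The term in $\partial_t\varphi$ vanishes by \eqref{eq:DivFree}, and $\E|\dot\omega(t)|^2=D(\gamma)^2$.
\end{proof}

\begin{proposition}
\label{prop:Traces}
Let $s$ be a volume preserving $C^{1,\beta}$ diffeomorphism of $\mT^d$, and let $\omega$ minimize \eqref{eq:Relaxed} with $s^*=s$. There are random vectors $v^0,v^1$, with $\E|v^i|^2\leq D(s)^2$, such that for all $\tau=2^{-j}\leq1$
\[
\E\Big|v^0-\frac{\omega(\tau)-\omega(0)}\tau\Big|+\E\Big|v^1-\frac{\omega(1)-\omega(1-\tau)}\tau\Big|\leq C\tau^{\beta/32}.
\]
The constant depends only on $d$, $\beta$ and a bound on the $C^{1,\beta}$ norms of $s^{\pm1}$. Furthermore $\E[v^i\cdot\nabla\zeta(\omega(i))]=0$ for all $\zeta\in C^1(\mT^d)$ and $i\in\{0,1\}$.
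\end{proposition}

\begin{proof}
By time reversal it is enough to construct $v^0$. Let $u_\tau:=(\omega(\tau)-\omega(0))/\tau$, so that $\E|u_\tau|^2\leq D(s)^2$. Given a small $\tau$, define $R,\ell,\ve$ by
\[
\tau=R^{1+2b},\qquad\ell=R^{1+3b},\qquad\ve=R^{1/4},\qquad\text{where } b:=\beta/16.
\]

\paragraph{Straightening.} Let $\Lambda(t):=(1-|t/\tau-1|)_+$, and let $n$ be the unit vector in the direction of $u_{2\tau}-u_\tau$ (or $0$ if this vector vanishes). Since $\int\dot\Lambda\,\dot\omega=2(u_\tau-u_{2\tau})$, the path $\hat\omega:=\omega+\ell\Lambda n$ obeys
\begin{equation}
\label{eq:Gain}
\E\cA(\hat\omega)\leq D(s)^2-4\ell\,\E|u_{2\tau}-u_\tau|+2\ell^2/\tau.
\end{equation}

\paragraph{Smoothing.} Let $h$ be independent, with density an even mollifier $\rho_R$. The field $Z_h:=(\nabla s\,h)\circ s^{-1}$ is divergence free and $C^\beta$. Its mollification $Z_h^\ve$ at scale $\ve$ satisfies $|Z^\ve_h-Z_h|\leq CR\ve^\beta$ and $|\nabla^jZ_h^\ve|\leq CR\ve^{-j}$ for $j\leq2$. With $\chi$ as in \S\ref{subsec:Removal}, and $\exp$ the time one flow of a field, let
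\[
\tilde\omega(t):=\Psi_h(t,\hat\omega(t)),\qquad\Psi_h(t,x):=\exp\big(\chi(1-t)Z_h^\ve\big)(x+\chi(t)h).
\]
The first derivatives of $\Psi_h-\Id$ in $(t,x)$ consist of a term linear in $h$, of size $O(R/\ve)$, and a remainder $O(R^2/\ve^2)$. Hence $\E\cA(\tilde\omega)\leq\E\cA(\hat\omega)+CR^2/\ve^2$.

The law $\gamma$ of the endpoints of $\tilde\omega$ is that of $(x+h,y_0)$, where $x:=\omega(0)$ and
\[
y_\lambda:=s\Big(\lambda h+s^{-1}\big(\exp((1-\lambda)Z_h^\ve)\,s(x)\big)\Big).
\]
This is a flow, ending at $s(x+h)$, with speed at most $C\|Z_h-Z_h^\ve\|_\infty$. By \eqref{eq:Triangle}, $D(\gamma)\geq D(s)-CR\ve^\beta$.

\paragraph{Density defect.} For $t\geq2\tau$ the law of $\tilde\omega(t)$ is $\Leb$. For $t\leq2\tau$ its density is $1+f_t$, where
\[
f_t(y)=\E\big[\rho_R(y-\hat\omega(t))-\rho_R(y-\omega(t))\big].
\]
This function is $H^1$ in time with values in every $C^k$, and $f_0=0$. The integrand vanishes unless $|y-\omega(t)|\leq2R$, an event of probability $O(R^d)$. Therefore $|f_t|\leq C\ell/R$ and $|\nabla f_t|\leq C\ell/R^2$. By interpolation and Schauder's estimate, $\varphi_t:=\Delta^{-1}f_t$ satisfies $\|\nabla^2\varphi_t\|_\infty\leq C\|f_t\|_{C^b}\leq C\ell R^{-1-b}$.

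\paragraph{Summation.} Combining these bounds with \eqref{eq:Gain} and Lemma \ref{lem:Compressible},
\[
\ell\,\E|u_{2\tau}-u_\tau|\leq C\big(\ell^2/\tau+R^2/\ve^2+R\ve^\beta+\tau\ell R^{-1-b}\big)\leq C\ell R^b\leq C\ell\,\tau^{b/2}.
\]
Thus $u_{2^{-j}}$ converges in $L^1$, at the announced rate, to some $v^0$. The $L^2$ bound follows from Fatou's lemma. For smooth $\zeta$, the last claim is obtained by dividing $\E[\zeta(\omega(\tau))-\zeta(\omega(0))]=0$ by $\tau$ and passing to the limit. It extends to $\zeta\in C^1$ by density.
\end{proof}

\subsection{Two competing routes}
\label{subsec:Routes}

From now on $X=\mT^2$. Let $f(x_1):=\frac1{100}\sin4\pi x_1$, and define area preserving maps
\[
X_\pm(t,x):=\big(x_1\pm t/2,\ x_2+tf(x_1)\big).
\]
On the torus $X_+(1,\cdot)$ and $X_-(1,\cdot)$ are the same map $s_0$. Both paths $X_\pm(\cdot,x)$ are shortest paths from $x$ to $s_0(x)$. They therefore define two deterministic minimizers for $s_0$, whose laws we call $\mu_\pm$, and $D(s_0)^2=\frac14+\int f^2$. The next argument is a simple instance of compensated compactness \cite{Ta}.

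\begin{proposition}
\label{prop:Rigidity}
Let $s_n\to s_0$ in $C^{1,\beta}$ be area preserving diffeomorphisms, each of which admits a deterministic minimizer $\omega_n$ of \eqref{eq:Relaxed}. Then a subsequence of $(\omega_n)$ converges in law to $\mu_+$ or to $\mu_-$.
\end{proposition}

\begin{proof}
All random variables below are functions of $x=\omega_n(0)$. Up to a uniformly small error, the displacement $\int_0^1\dot\omega_n$ equals $P_n:=(\frac12+i,f+j)$, for some integers $i,j$ depending on $x$ and $n$. Let $\sigma_n(x)\in\{-1,1\}$ be the sign of $\frac12+i$. Then
\[
|P_n|^2-\tfrac14-f^2=i(i+1)+j(j+2f)\geq\tfrac12|P_n-(\sigma_n/2,f)|^2.
\]
One has $\cA(\omega_n)=|\int\dot\omega_n|^2+\int|\dot\omega_n-\int\dot\omega_n|^2$, and $D(s_n)\to D(s_0)$ by Lemma \ref{lem:Continuity}. It follows that
\begin{equation}
\label{eq:Straight}
\dot\omega_n-(\sigma_n/2,f)\to0\quad\text{in }L^2([0,1]\times\mT^2).
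\end{equation}
The constant of Proposition \ref{prop:Traces} is uniform in $n$. Letting $n\to\infty$ and then $\tau\to0$, we deduce that $v_n^0-(\sigma_n/2,f)$ and $v_n^1-(\sigma_n/2,f)$ tend to $0$ in $L^1$. Being bounded in $L^2$, they tend to $0$ in $L^{3/2}$.

By the same proposition $\diver v_n^0=0$. Taking test functions $\zeta\circ s_n^{-1}$ at time $1$ gives $\diver((\nabla s_n)^{-1}v_n^1)=0$. Now $(\nabla s_0)^{-1}(\sigma_n/2,f)=(\sigma_n/2,\,f-f'\sigma_n/2)$ and $\partial_2f=0$. Hence
\[
\partial_1\sigma_n\to0,\qquad\partial_2(f'\sigma_n)\to0\qquad\text{strongly in }W^{-1,3/2}.
\]
Thus $\partial_1(f'\sigma_n)=f'\partial_1\sigma_n+f''\sigma_n$ is precompact in $W^{-1,3/2}$ as well. By the Calder\'on--Zygmund inequality $\|u-\int u\|_{L^{3/2}}\leq C\|\nabla u\|_{W^{-1,3/2}}$, the sequence $f'\sigma_n$ is precompact in $L^{3/2}$. Since $f'\neq0$ a.e., a subsequence of $\sigma_n$ converges a.e.\ to some $\sigma$ with values $\pm1$. It satisfies $\partial_1\sigma=0$ and $f'\partial_2\sigma=0$, so it is constant. We conclude by \eqref{eq:Straight}.
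\end{proof}

\subsection{A perturbation which requires both routes}
\label{subsec:Sharing}

Let $k$ be an odd positive integer, and define
\[
g(x):=\cos2\pi k(x_1+x_2),\qquad W:=(g,-g),\qquad s_\ve:=s_0\circ(\Id+\ve W).
\]
As $\Id+\ve W$ is a shear, $s_\ve$ belongs to $\SDiff$ and is isotopic to the identity. In this subsection $c,C$ denote absolute positive constants, whereas $C_k$ and $O_k$ may depend on $k$.

\begin{proposition}
\label{prop:Sharing}
If $k$ is large enough, then no sequence of minimizers of \eqref{eq:Relaxed} with $s^*=s_\ve$, $\ve\to0^+$, converges in law to $\mu_+$ or to $\mu_-$.
\end{proposition}

\begin{proof}
Let $\ve$ be small, and let $\omega$ be a path from $x$ to $s_\ve(x)$. Put $\sigma=\pm1$ if its lift ends at $X_\pm(1,x+\ve W(x))$, and $\sigma=0$ otherwise. When $\sigma=\pm1$ let $\xi:=\omega-X_\pm(\cdot,x)$. Then $\xi(0)=0$ and $\xi(1)=(\ve g,b_\ve)$, where $b_\ve(x)=O(\ve)$ does not depend on the sign. Let $a_\ve:=\frac14+f^2+2fb_\ve$, and define $e(\omega)\geq0$ by
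\begin{equation}
\label{eq:Expansion}
\cA(\omega)=a_\ve(x)+\ve\sigma g(x)+e^2.
\end{equation}
If $\sigma\neq0$ then $e^2=\int_0^1|\dot\xi|^2$. If $\sigma=0$ then $\cA(\omega)\geq1$ and $a_\ve\leq1/2$, so $e^2\geq\cA(\omega)/2\geq1/2$.

\paragraph{Upper bound using both routes.} Let $0<\kappa\leq1$ and $j(x):=(-\kappa\sin2\pi k(x_1+x_2),\,0)$, so that $\diver j=-2\pi\kappa k\,g$. Define fields $J_\pm$ by $J_\pm(t,X_\pm(t,x))=\nabla X_\pm(t,x)\,j(x)$. They satisfy $(\diver J_\pm)\circ X_\pm=\diver j$, and $J_+=J_-$ for $t\in\{0,1\}$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $1$ at both ends and supported within $1/k$ of them, with $|\chi'|\leq Ck$. Send the particle $x$, with probability $\frac12(1\pm\ve\diver j(x))$, along
\[
Y_\pm(t,x):=X_\pm(t,x+\ve tW(x))\pm\ve\,(J_\pm-\chi J_+)(t,X_\pm(t,x)).
\]
Both paths join $x$ to $s_\ve(x)$. Since $\diver W=0$, the two populations have densities
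\[
\tfrac12\big(1\pm\ve\diver J_\pm\mp\ve\diver(J_\pm-\chi J_+)\big)+O_k(\ve^2)=\tfrac12(1\pm\ve\chi\diver J_+)+O_k(\ve^2).
\]
The total density is thus $1+O_k(\ve^2)$ in every $C^m$ norm in $(t,x)$, and it equals $1$ for $t\in\{0,1\}$. Moser's construction \cite{Mo} makes it exactly $1$, by composition with diffeomorphisms which are $\Id+O_k(\ve^2)$ in $C^1([0,1]\times\mT^2)$, and equal to $\Id$ for $t\in\{0,1\}$.

For the resulting flow $\E[\sigma g]=\ve\int g\diver j=-\pi\kappa k\ve$, and
\[
\dot\xi=\ve\,\frac d{dt}\big[\nabla X_\pm\,(tW\pm j)\big]\mp\ve\,\frac d{dt}\big[\chi\,J_+(t,X_\pm)\big]+O_k(\ve^2).
\]
The first derivative is bounded by $C$. The second is bounded by $C\kappa k$, and vanishes outside a set of times of measure $2/k$. Hence $\E e^2\leq C(1+\kappa^2k)\ve^2+O_k(\ve^3)$. Choosing for $\kappa$ a small absolute constant, we obtain from \eqref{eq:Expansion}
\begin{equation}
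\label{eq:Upper}
D(s_\ve)^2\leq\int a_\ve+(C-ck)\,\ve^2+O_k(\ve^3).
\end{equation}

\paragraph{A test function.} Let $B(x_1)$ be a primitive of $-f-\frac12f'$. It is $\frac12$-periodic, with $|B'|\leq1/2$. Define
\[
\psi(x):=-\frac12\int_0^{1/2}g\big(x_1+u,\ x_2+B(x_1+u)-B(x_1)\big)\,du.
\]
Since $k$ is odd, $g(x_1+\frac12,x_2)=-g(x)$, and therefore $(\partial_1+B'\partial_2)\psi=g$. The phase in the integral has $u$-derivative $2\pi k(1+B')$, so an integration by parts gives $|\partial_2\psi|\leq C$. Hence $|\nabla\psi|\leq C$, uniformly in $k$.

Let $\zeta_t:=\psi\circ X_-(t,\cdot)^{-1}$. Let $v_\pm(t,y):=(\pm\frac12,f(y_1\mp t/2))$ be the divergence free velocity field of $X_\pm$. Using $\int_0^1f=0$ we compute
\begin{align}
\nonumber
\int_0^1\big((v_--v_+)\cdot\nabla\zeta_t\big)(t,X_-(t,x))\,dt&=\nabla\psi(x)\cdot\int_0^1\big(-1,\ tf'(x_1)+f(x_1)-f(x_1-t)\big)\,dt\\
\label{eq:Test}
&=-g(x).
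\end{align}

\paragraph{Lower bound near a single route.} Let $\omega$ be any competitor in \eqref{eq:Relaxed} for $s_\ve$. By \eqref{eq:DivFree} and $\diver v_+=0$, the variable
\[
Z:=\int_0^1\big(\dot\omega-v_+(t,\omega)\big)\cdot\nabla\zeta_t(\omega)\,dt
\]
has zero mean. If $\sigma=1$ then $|\dot\omega-v_+(t,\omega)|\leq|\dot\xi|+C|\xi|$, so $|Z|\leq Ce$. If $\sigma=0$ then $1+|Z|\leq C(1+\cA(\omega)^{1/2})\leq Ce$. If $\sigma=-1$ then $|Z+g(x)|\leq C_ke$, by \eqref{eq:Test}. In all cases
\[
|(\sigma-1)g-2Z|\leq(C+C_k\mathbf 1_{\sigma=-1})\,e.
\]
Since $\E g=\E Z=0$, we get $|\E[\sigma g]|\leq(C+C_k\mP(\sigma=-1)^{1/2})(\E e^2)^{1/2}$. Inserting this in \eqref{eq:Expansion} and minimizing over $\E e^2$,
\begin{equation}
\label{eq:Lower}
\E\cA(\omega)\geq\int a_\ve-\big(C+C_k\mP(\sigma=-1)\big)\,\ve^2.
\end{equation}
If minimizers for $s_\ve$ converge in law to $\mu_+$, then $\mP(\sigma=-1)\to0$, and \eqref{eq:Lower} contradicts \eqref{eq:Upper} when $k$ is large. For $\mu_-$ one exchanges the two routes and takes $B'=f-\frac12f'$. The right hand side of \eqref{eq:Test} becomes $g(x)$, and one estimates $(\sigma+1)g-2Z$ in the same way.
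\end{proof}

\begin{proof}[Proof of Theorem \ref{th:Main} (Stable splitting)]
Fix $k$ as in Proposition \ref{prop:Sharing}. We claim that $s=s_\ve$ has the required property for all small enough $\ve>0$. Otherwise there are $\ve_n\to0^+$ such that each $s_{\ve_n}$ is a $C^{1,\beta}$ limit of area preserving diffeomorphisms admitting a deterministic minimizer. For fixed $n$, a subsequence of these minimizers converges in law to a minimizer $\mu_n$ for $s_{\ve_n}$, by Lemma \ref{lem:Continuity}. We can thus choose $s_n$ within $1/n$ of $s_{\ve_n}$ in $C^{1,\beta}$, having a deterministic minimizer whose law is within $1/n$ of $\mu_n$, for a distance metrizing weak convergence. Then $s_n\to s_0$ in $C^{1,\beta}$. By Proposition \ref{prop:Rigidity}, a subsequence of $(\mu_n)$ converges to $\mu_+$ or to $\mu_-$. This contradicts Proposition \ref{prop:Sharing}.
\end{proof}

\end{document}
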